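\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ex}{\mathbf{E}}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Revenue Maximization without Over-Fitting is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of fitting a simple auction to a sample of $N$ valuations of a unit-demand buyer, whose nonzero values lie in $[1,H]$. Linear programming finds an optimal auction with $N$ menu entries, and a single price earns a $1/(1+\ln H)$ fraction of the optimum. We show that beating this fraction with $N^{1-\eps}$ entries is NP-hard, even when some item pricing extracts nearly the entire surplus. This settles the bicriteria problem of Dughmi, Han and Nisan. We obtain the same threshold in every auction representation language when the complexity bound is relaxed by a constant factor, and, under a stronger worst-case assumption, for menus of almost exponential size.
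\end{abstract}

\section{Introduction}

A seller who learns an auction from data needs it to be both profitable and simple. This paper asks whether such an auction can be found efficiently when one is known to exist. We begin with the origin of the question.

\subsection{Background}

A seller has $m$ items and faces one buyer who wants at most one of them. The buyer's values are drawn from a distribution $\D$ and may be correlated. A truthful auction is a \emph{menu} of priced lotteries over the items, from which the buyer picks his favorite. Given $N$ samples from $\D$, a linear program finds the menu that maximizes revenue on the sample \cite{BCKW}. That menu has an entry for each sampled valuation, and may be nearly worthless on a fresh one.

Dughmi, Han and Nisan \cite{DHN} showed that this over-fitting cannot be avoided in general: for values in $[1,H]$, getting more than an $O(1/\log H)$ fraction of the optimal revenue may take exponentially many samples. On the other hand, polynomially many samples suffice to compete with all auctions of bounded complexity, measured either by menu size \cite{HN} or by description length in any fixed language. One only has to find a low-complexity auction that does well on the sample. Later work refined the sample bounds for menus \cite{BSV,BB}, and fitting a menu of bounded size to samples is now a standard method in automated auction design \cite{DFNPR,WJP}.

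This leaves a computational problem: given a sample and a number $C$, find the best menu with $C$ entries. It is shown in \cite{DHN} that approximating it better than $1-\frac1e\frac{H-1}{H}$ is NP-hard. As the authors point out, this is no obstacle to learning, since a somewhat larger menu generalizes just as well from a somewhat larger sample. What learning requires is a \emph{bicriteria} approximation: a menu of size $\poly(C,m,H)$ that competes with the best menu of size $C$. Their first open problem is whether this can be found in polynomial time.

\subsection{Our Setting}

Since our results are negative, we give the algorithm a weak benchmark and a strong output class. It has to compete only with the best \emph{item pricing}, a deterministic menu with at most $m$ entries. It may use lotteries, and many more entries. We take all values in $\{0\}\cup[1,H]$, which allows us to find the exact constant, and then translate to the range $[1,H]$ used in \cite{DHN}. Unless stated otherwise, $H=H(m)$ is any polynomial-time computable integer function with $2\le H(m)\le m^{O(1)}$. In particular it may be a constant.

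Finding the best item pricing is a well-studied problem, known as unit-demand envy-free pricing with unlimited supply. A single price gives a $(1+\ln N)$-approximation \cite{AFMZ,GHKKKM}. Following Briest \cite{Briest}, hardness within $\log^{1-\eps}N$ was shown in \cite{CCKK}, assuming that NP has no quasi-polynomial time algorithms; see \cite{CLN} for bounds in terms of other parameters. These results require the output to be an item pricing too, and they cannot extend to arbitrary lottery menus, where the linear program solves the problem exactly. The question is where, between $m$ entries and $N$ entries, the problem becomes easy.

\subsection{Our Results}

The baseline is the following folklore bound.

\begin{proposition}\label{prop:single}
For every distribution, some single price for all items earns at least $\Ex[\max_i v_i]/(1+\ln H)$, and hence at least a $1/(1+\ln H)$ fraction of the optimal revenue.
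\end{proposition}

Our main result is that nothing better can be guaranteed until the menu is almost as large as the sample.

\begin{theorem}\label{thm:main}
For all constants $c\ge1$ and $0<\eps<1$, it is NP-hard, given a sample of $N$ valuations on $m$ items, to distinguish between the following cases.
\begin{enumerate}[nosep]
\item Some item pricing has revenue at least $(1-\eps)(1+\ln H)$.
\item Every lottery menu with at most $m^cN^{1-\eps}$ entries has revenue at most $1+\eps$.
\end{enumerate}
\end{theorem}

Both parameters are best possible: the revenue gap by Proposition~\ref{prop:single}, and the exponent of $N$ by the linear program. The reduction is deterministic. It resolves the bicriteria problem, and also gives the exact approximation threshold for item pricing.

\begin{corollary}\label{cor:main}
Fix $0<\eps<1$.
\begin{enumerate}[label=(\alph*),nosep]
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a menu of size $\poly(C,m,H)\cdot N^{1-\eps}$ that earns, on the given sample, a $\frac{1+\eps}{1+\ln H}$ fraction of the revenue of the best menu of size $C$.
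\item Unless $\mathrm{RP}=\mathrm{NP}$, no $\poly(m,H)$-time algorithm with sample access to an arbitrary $\D$ lists, with probability $2/3$, a menu that earns this fraction of the revenue of the best item pricing for $\D$.
\item For valuations in $[1,H]^m$ and $H\ge H_0(\eps)$, both statements hold with the fraction $\frac{1+\eps}{\ln H}$.
\item Approximating the best item pricing for $N$ unit-demand buyers within a factor $(1-\eps)\ln N$ is NP-hard.
\end{enumerate}
\end{corollary}

Listing the entries is only one way to describe an auction. A footnote in \cite{DHN} anticipates that stronger representation languages are no easier to fit. This does not follow from hardness for menus, since the hard samples may have good auctions with short descriptions. We confirm it, with the optimal factor, by one reduction that works for every language.

\begin{theorem}\label{thm:lang}
For all constants $c\ge1$, $0<\eps<1$ and $H\ge2$, there is a randomized polynomial-time reduction that maps a 3CNF formula to a sample and a number $C$ with the following properties.
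\begin{enumerate}[nosep]
\item If the formula is satisfiable then, with probability $0.9$, some item pricing that offers at most $C/\log m$ items has revenue at least $(1-\eps)(1+\ln H)$.
\item If it is not, then for every auction representation language, with probability $0.9$, every auction of complexity at most $cC$ has revenue at most $1+\eps$.
\end{enumerate}
\end{theorem}

Take any language that can write an item pricing with $O(\log m)$ bits per offered item, and in which payments can be computed in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the fitting problem for that language cannot be approximated better than by a single price, even when the complexity bound may be exceeded by any constant factor.

Our last result drops the bound on description length. The learner may output any polynomial-size circuit, and the menu that the circuit implements may be far too large to list.

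\begin{theorem}\label{thm:large}
Assume that for no $\delta>0$ can 3SAT on $n$ variables be solved in randomized time $2^{n^{1-\delta}}$, and fix $0<\eps,\gamma<1$. Then no polynomial-time algorithm with sample access to an arbitrary $\D$ outputs, with probability $2/3$, a circuit for a truthful auction that has menu size at most $\exp\big(2^{(\log m)^{1-\gamma}}\big)$ and earns a $\frac{1+\eps}{1+\ln H}$ fraction of the revenue of the best item pricing.

If instead the value of Densest $k$-Subgraph cannot be approximated within some polynomial factor in randomized polynomial time, the same holds for menu size $2^{m^{\Omega(1)}}$.
\end{theorem}

All three proofs have to overcome the same difficulty. In a typical pricing reduction the items are labels of a constraint satisfaction problem, and serving a low-value buyer forces the seller to choose a label. A lottery lets her spread her probability over all labels and choose none. We first build instances in which lotteries with \emph{small support} do not help: any such lotteries that serve the low-value buyers also attract the high-value ones. We then show that simple auctions behave as if their supports were small. For Theorem~\ref{thm:main} we make many copies of each item and let the buyer want a random copy. An item pricing can offer all the copies at linear cost, but a lottery over $w$ items must guess $w$ copies at once.

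Several ingredients are borrowed. Geometric ladders of values are standard in pricing reductions \cite{DFHS,Briest,CCKK}. Testing a labeling against a random set of labels comes from the hardness of learning disjunctions and DNF formulas \cite{KS,FGRW}, and the decoding by disjoint lists follows \cite{DGKR}. NP-hardness against hypotheses of every polynomial size was proved for DNF formulas in \cite{ABFKP}. Theorem~\ref{thm:lang} combines the counting argument of \cite{DHN} with Hirahara's idea \cite{Hirahara} that a short program can know only a few of many random secrets, and with sunflowers as used by Razborov \cite{Razborov}.

One case remains open. We do not know how to rule out, from a worst-case assumption, a polynomial blowup in an arbitrary language with no bound on menu size. This would be a worst-case hardness result for improper learning, and there are known obstacles to such results \cite{ABX}. A natural next step is the language of menus described by linear programs.

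\section{Preliminaries}

\subsection{The Model}

A \emph{lottery} is a vector $x\in\mathbb R_+^m$ with $\sum_ix_i\le1$. For a set $A$ of items we write $x(A)=\sum_{i\in A}x_i$, and $\one_A$ for the indicator vector of $A$. A \emph{menu} $M$ is a set of pairs $(x,p)$ of a lottery and a price $p\ge0$. It always contains $(0,0)$, which we do not count in its size. A buyer with valuation $v$ picks an entry maximizing $v\cdot x-p$, with ties going to the higher price. We identify truthful, individually rational auctions with their menus, and write $\Rev(M,\D)$ for the expected payment when $v\sim\D$. An \emph{item pricing} offers some of the items, each with certainty at its own price.

A \emph{sample} is a list of valuations, possibly with repetitions, and we identify it with the uniform distribution on the list. Our upper bounds on revenue hold for every tie-breaking rule. Those in Sections~\ref{sec:sets} and~\ref{sec:menus} also hold when prices may be negative.

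\subsection{Auction Complexity}

As in \cite{DHN}, an \emph{auction representation language} is, for each $m$, an arbitrary map from binary strings to auctions on $m$ items. The \emph{complexity} of an auction is the length of its shortest description. Fewer than $2^{C+1}$ auctions have complexity at most $C$. Logarithms written $\log$ are to base two.

\subsection{Label Cover and Limited Independence}

A \emph{Label Cover} instance is a bipartite multigraph $(V,U,E)$, two alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling assigns labels from $\Sigma$ to $V$ and from $\Sigma'$ to $U$. It satisfies $e=(v,u)$ if $\pi_e$ maps the label of $v$ to the label of $u$. The \emph{value} is the largest fraction of edges that a labeling satisfies.

\begin{fact}\label{fact:lc}
It is NP-hard to distinguish value $1$ from value at most $\sigma$ in each of the following settings.
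\begin{enumerate}[label=(\alph*),nosep]
\item $\sigma>0$ is any constant, the alphabets have constant size, and all vertices of $V$ have the same degree \cite{ALMSS,Raz,Feige}.
\item $\sigma=(\log n)^{-b}$ for any constant $b$, where $n$ is the size of the instance, including its alphabets \cite{MR,DS}.
\end{enumerate}
\end{fact}

The values of a random polynomial of degree less than $t$ over a finite field are uniform and $t$-wise independent. We use only fields whose size is a power of two. By Chebyshev's inequality, pairwise independent events whose probabilities sum to $\mu$ all fail with probability at most $1/\mu$. Throughout, instances are assumed to be larger than a suitable constant.

\section{From Separating Sets to Selling Items}\label{sec:sets}

\subsection{A Single Price}

We first record the matching upper bound.

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Let $y=\max_iv_i$ and $r=\max_{t\ge1}t\Pr[y\ge t]$, the revenue of the best single price. Then $\Ex y=\Pr[y\ge1]+\int_1^H\Pr[y\ge t]\,dt\le r(1+\ln H)$. No auction earns more than $\Ex y$.
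\end{proof}

\subsection{Ladders}

Our distributions discretize the equal-revenue distribution. Let $d=\lceil2/\eps\rceil$. Put $n_0=dH$ and $n_{j+1}=\max\{d,\,n_j-\lfloor n_j/d\rfloor\}$, stopping at the first index $L$ with $n_L=d$. Put $n_{L+1}=0$ and $h_j=dH/n_j$ for $j\le L$. Then $1=h_0<\dots<h_L=H$. Since $\lfloor n_j/d\rfloor\ge n_j/(2d)$, we have $L\le2d\ln H+1$.

The \emph{ladder} on random sets of items $A_0,\dots,A_L$ is the following distribution. Pick a level $j$ with probability $(n_j-n_{j+1})/(dH)$, draw $A_j$, and output the valuation $h_j\one_{A_j}$. Level $j<L$ has probability $1/h_j-1/h_{j+1}$, and level $L$ has probability $1/h_L$. As $n_{j+1}/n_j\ge1-1/d$ for $j<L$,
\begin{equation}\label{eq:surplus}
\Ex h_j=1+\sum_{j<L}\Big(1-\frac{n_{j+1}}{n_j}\Big)\ge1+\Big(1-\frac1d\Big)\sum_{j<L}\ln\frac{n_j}{n_{j+1}}\ge\Big(1-\frac\eps2\Big)(1+\ln H).
\end{equation}
In all our ladders the items are divided into \emph{layers} $0,1,2,\dots$, and $A_j$ lies within layers $0,\dots,j$.

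\begin{lemma}\label{lem:yes}
Let $P$ be a set of items in layers $0,\dots,L$. Suppose that for each $j$, with probability at least $1-\eps/2$, the set $A_j$ meets $P$ in layer $j$ and in no lower layer. Then an item pricing that offers only $P$ earns at least $(1-\eps)(1+\ln H)$ from the ladder.
\end{lemma}

\begin{proof}
Price the items of $P$ in layer $j$ at $h_j$. On the stated event, a buyer of level $j$ has no entry with positive utility, and has one with utility zero and price $h_j$. So he pays $h_j$. Now use \eqref{eq:surplus}.
\end{proof}

For a menu $M$ and a scale $h>0$, define the \emph{utility function}
\[
g_h(A)=\sup_{(x,p)\in M}\big(x(A)-p/h\big).
\]
It is nonnegative and monotone in $A$, and $g_h(A)-g_h(\emptyset)\in[0,1]$. The next lemma says that a menu can beat a single price only if it favors the sets of some level over the sets of the next.

\begin{lemma}\label{lem:no}
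Suppose that $\Ex g_{h_{j+1}}(A_j)\le\Ex g_{h_{j+1}}(A_{j+1})+\zeta$ for all $j<L$. Then $M$ earns at most $1+L\zeta$ from the ladder.
\end{lemma}

\begin{proof}
Let the buyer $h_j\one_A$ pick $(x,p)$, so that $g_{h_j}(A)=x(A)-p/h_j$. If $j<L$, then $g_{h_{j+1}}(A)\ge x(A)-p/h_{j+1}$, and so
\[
p\,(1/h_j-1/h_{j+1})\le g_{h_{j+1}}(A)-g_{h_j}(A).
\]
If $j=L$, then $p/h_L\le1-g_{h_L}(A)$. In each case the coefficient of $p$ is the probability of the level. Taking expectations and summing, the revenue is at most
\[
1-\Ex g_{h_0}(A_0)+\sum_{j<L}\big(\Ex g_{h_{j+1}}(A_j)-\Ex g_{h_{j+1}}(A_{j+1})\big)\le1+L\zeta.\qedhere
\]
\end{proof}

\subsection{Building a Ladder from Two Sets}

A \emph{$w$-DNF} on a ground set $I$ is a function $f:2^I\to\{0,1\}$ given by a collection of \emph{terms}, each a subset of $I$ of size at most $w$, where $f(Y)=1$ exactly when $Y$ contains a term. Thus all our DNFs are monotone, and both constant functions are $w$-DNFs.

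\begin{definition}
Two random subsets $S,T$ of $I$ form a \emph{$(w,\zeta)$-inseparable} pair if every $w$-DNF $f$ satisfies $\Pr[f(S)=1]\cdot\Pr[f(T)=0]\le\zeta$.
\end{definition}

Given $S$ and $T$, let layer $j$ be $\{j\}\times I$. Draw $S$ and $w+1$ copies $T^0,\dots,T^w$ of $T$, all independently, and let $T^*=\bigcup_iT^i$. The \emph{stack} of the pair consists of the sets
\[
A_j=\big(\{0,\dots,j-1\}\times T^*\big)\cup\big(\{j\}\times S\big).
\]
We reuse $T^*$ in all layers so that the number of random bits does not grow with $L$. Call a set function \emph{$w$-sparse} if it has the form $g(A)=\max_t(x_t(A)-c_t)$, for finitely many reals $c_t$ and lotteries $x_t$ that are each supported on at most $w$ items.

\begin{lemma}\label{lem:stack}
In the stack of a $(w,\zeta)$-inseparable pair, every $w$-sparse $g$ satisfies $\Ex g(A_j)\le\Ex g(A_{j+1})+(w+1)\zeta$.
\end{lemma}

\begin{proof}
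We have $g(A)=g(\emptyset)+\int_0^1f_\theta(A)\,d\theta$, where $f_\theta$ indicates that $g(A)>g(\emptyset)+\theta$. Each $f_\theta$ is a $w$-DNF. It therefore suffices to show that $\Pr[f(A_j)=1,\ f(A_{j+1})=0]\le(w+1)\zeta$ for every $w$-DNF $f$.

For $i=0,\dots,w$, let $T^{-i}$ be the union of all the copies except $T^i$, and define
\[
f_i(Y)=f\big((\{0,\dots,j-1\}\times T^{-i})\cup(\{j\}\times Y)\big).
\]
This is a $w$-DNF on $I$ that is independent of $S$ and $T^i$. Hence $\Pr[f_i(S)=1,\ f_i(T^i)=0]\le\zeta$. If $f(A_j)=1$, then a satisfied term needs at most $w$ of the $w+1$ copies, so $f_i(S)=1$ for some $i$. If $f(A_{j+1})=0$, then $f_i(T^i)=0$ for all $i$, by monotonicity. A union bound over $i$ completes the proof.
\end{proof}

\section{Hardness for Menus}\label{sec:menus}

\subsection{Two Sets from Label Cover}\label{sec:lc}

Fix a Label Cover instance, an integer $w\ge1$ and a power of two $R$. The ground set is $I=V\times\Sigma$. For $v\in V$ let $S_v=\{v\}\times\Sigma$. We define two random subsets of $I$.
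\begin{itemize}
\item The set $S$ is $S_v$, where $v$ is the endpoint in $V$ of a uniformly random edge.
\item For the set $T_0$, let $u$ be the endpoint in $U$ of a uniformly random edge. Independently, let $B\subseteq\Sigma'$ contain each label with probability $1/R^2$, in a $2w$-wise independent way. Then
\[
T_0=\{(v,a):\ \pi_e(a)\in B\text{ for some edge }e=(v,u)\}.
\]
\end{itemize}

\begin{lemma}\label{lem:lc}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item If the value is $1$, there is a set $P\subseteq I$ of size $|V|$ that $S$ always meets and that $T_0$ meets with probability $1/R^2$.
\item If the value is at most $1/(w^2R^{2w+2})$, every $w$-DNF $f$ has $\Pr[f(S)=1]\le\Pr[f(T_0)=1]+2/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take a labeling $\ell$ that satisfies all edges and let $P=\{(v,\ell(v)):v\in V\}$. The set $T_0$ meets $P$ exactly when $\ell(u)\in B$.

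For (b), we may assume that $f$ has no empty term. Call $v$ \emph{active} if $f(S_v)=1$, and for each active $v$ fix a term $\{v\}\times\tau_v$ of $f$. Call an edge $e=(v,u)$ active if $v$ is, and put $Y_e=\pi_e(\tau_v)$. The fraction of active edges is $\Pr[f(S)=1]$. Let $Q=R^{2w+1}$. Call $u$ \emph{rich} if it has $Q$ active edges whose sets $Y_e$ are pairwise disjoint, and \emph{poor} otherwise.

At a poor vertex $u$, take a maximal disjoint family of the sets $Y_e$. Its union $Y_u$ has at most $Qw$ elements and meets $Y_e$ for every active edge at $u$. Label each active $v$ at random from $\tau_v$, and each poor $u$ that has an active edge at random from $Y_u$. Every active edge with a poor endpoint is then satisfied with probability at least $1/(Qw^2)$. By the bound on the value, such edges are at most a $1/R$ fraction of all edges. Hence the vertex $u$ used for $T_0$ is rich with probability at least $\Pr[f(S)=1]-1/R$.

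At a rich vertex, consider the $Q$ events $Y_e\subseteq B$. They are pairwise independent, and each has probability at least $R^{-2w}$. So one of them occurs with probability at least $1-1/R$. When it does, $T_0$ contains the term $\{v\}\times\tau_v$, and $f(T_0)=1$.
\end{proof}

Now let $T$ be the union of $R$ pairwise independent copies of $T_0$.

\begin{corollary}\label{cor:lc}
In case (a), $T$ meets $P$ with probability at most $1/R$. In case (b), the pair $S,T$ is $(w,3/R)$-inseparable.
\end{corollary}

\begin{proof}
The first claim is a union bound. For the second, let $\mu=\Pr[f(T_0)=1]$. Then $\Pr[f(S)=1]\le\mu+2/R$, and $\mu\Pr[f(T)=0]\le1/R$ by Chebyshev's inequality.
\end{proof}

\subsection{From Small Menus to Small Supports}

Let $J$ be a set of $m_0$ items, and replace each item by $q$ copies. For a map $\kappa:J\to[q]$ and a set $A\subseteq J$, write $A^\kappa=\{(i,\kappa(i)):i\in A\}$.

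\begin{lemma}\label{lem:copies}
Let $q\ge m_0^{2w+3}$, and let the values of $\kappa$ be uniform and $(w+1)$-wise independent. Let $g$ be a utility function of a menu on $J\times[q]$ with at most $q^w$ entries. With probability at least $1-1/m_0$ over $\kappa$, there is a $w$-sparse function $\hat g$ on subsets of $J$ such that
\[
\hat g(A)\le g(A^\kappa)\le\hat g(A)+1/m_0\qquad\text{for all }A\subseteq J.
\]
\end{lemma}

\begin{proof}
Call an item \emph{heavy} for a lottery if the lottery gives it probability more than $1/m_0^2$. A lottery has at most $m_0^2$ heavy items. Any $w+1$ of them lie in $J^\kappa$ with probability at most $q^{-(w+1)}$. So the probability that some entry has more than $w$ heavy items in $J^\kappa$ is at most $q^w(m_0^2/q)^{w+1}\le1/m_0$.

Otherwise, define $\hat g$ by keeping in each lottery only its heavy items in $J^\kappa$, and identifying $J^\kappa$ with $J$. The other items of $J^\kappa$ have total probability at most $m_0\cdot m_0^{-2}$ in each lottery.
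\end{proof}

\subsection{The Reduction}

\begin{proposition}\label{prop:red}
Fix an integer $w\ge1$ and $0<\eps<1$. A deterministic polynomial-time reduction maps a 3CNF formula to a sample of $N$ valuations on $m$ items and a number $q$, with $q\le m\le q^2$ and $N\le Hq^{w+3}$, such that the following hold. If the formula is satisfiable, some item pricing earns at least $(1-\eps)(1+\ln H)$. If it is not, every menu with at most $q^w$ entries earns at most $1+\eps$.
\end{proposition}

\begin{proof}
Use Fact~\ref{fact:lc}(b) to get an instance of size $n$ with $\sigma=(\log n)^{-(4w+5)}$. Duplicate some edges, each at most once, so that $|E|$ is a power of two. This preserves value $1$ and at most doubles any other value. Let $R$ be the least power of two that is at least $\log^2n$. For large $n$ we have $2\sigma\le1/(w^2R^{2w+2})$, so Corollary~\ref{cor:lc} applies.

\medskip\noindent\emph{The sample.}
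We generate $B$ from a random polynomial of degree less than $2w$ over the smallest field of characteristic two with at least $\max\{|\Sigma'|,R^2\}$ elements. Then $T_0$ is a function of a uniform seed of $O(w\log n)$ bits. A random affine function over the field of seeds gives $R$ pairwise independent seeds from twice as many bits, and so generates $T$. Thus all the sets $A_j$ in the stack of $S,T$ are functions of one uniform seed with $N_0=n^{O(w^2)}$ possible values.

Reserve $R$ layers, so that $J=\{0,\dots,R-1\}\times I$ and $m_0=|J|\ge R$. Let $q$ be the least power of two that is at least $\max\{d,N_0,m_0^{2w+3}\}$. The items for sale are $J\times[q]$, so $m=m_0q$ is polynomial in $n$ and lies between $q$ and $q^2$. This fixes $H=H(m)$ and $L=O(\log n)$. In particular $L=o(R)$, and there are enough layers.

Identify $[q]$ with the field of size $q$, and $J$ with a subset of it. Let $\kappa$ be a random polynomial of degree at most $w$, independent of the stack. Our distribution is the ladder on $A_0^\kappa,\dots,A_L^\kappa$. To write it as a sample, list the valuation $h_j\one_{A_j^\kappa}$ exactly $n_j-n_{j+1}$ times for each level $j$, each seed and each $\kappa$. The length of the list is $N=dH\cdot N_0\cdot q^{w+1}\le Hq^{w+3}$.

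\medskip\noindent\emph{Satisfiable formulas.}
Take $P$ from Lemma~\ref{lem:lc}(a), and offer all $q$ copies of its items in each of the layers $0,\dots,L$. The set $S$ always meets $P$, and $T^*$ meets $P$ with probability at most $(w+1)/R\le\eps/2$. Lemma~\ref{lem:yes} applies.

\medskip\noindent\emph{Unsatisfiable formulas.}
Let $g$ be any utility function of a menu with at most $q^w$ entries. Condition on a map $\kappa$ for which Lemma~\ref{lem:copies} provides $\hat g$. Applying Lemma~\ref{lem:stack} to $\hat g$ gives
\[
\Ex\big[g(A_j^\kappa)-g(A_{j+1}^\kappa)\ \big|\ \kappa\big]\le3(w+1)/R+1/m_0 .
\]
The other maps have probability at most $1/m_0$, and for them the difference is at most $1$. Since $m_0\ge R$, Lemma~\ref{lem:no} bounds the revenue by $1+L(3w+5)/R\le1+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H(m)\le m^a$, and apply Proposition~\ref{prop:red} with $w\ge(2c+2a+3)/\eps$. Then $N\le q^{w+2a+3}$, and so $m^cN^{1-\eps}\le q^{2c+(1-\eps)w+2a+3}\le q^w$.
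\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (a), take $C=m$ and use Theorem~\ref{thm:main} with $\eps/4$ in place of $\eps$, and with $c$ large enough to cover the algorithm's polynomial. The output earns at least $(1+\eps)(1-\eps/4)\ge1+\eps/2$ in the first case and at most $1+\eps/4$ in the second, and we can compute its revenue exactly. For (b), run the learner on independent draws from the sample. Its running time bounds the size of its menu, so the same test applies and has one-sided error.

For (c), let $\rho=\lceil\ln H\rceil$ and $H'=\lfloor(H-1)/\rho\rfloor$. Take the hard samples for $H'$ and an accuracy $\eps'$, and replace every value $v_i$ by $1+\rho v_i\in[1,H]$. An entry $(x,p)$ gives the new buyer $\rho$ times the utility that the entry $\big(x,(p-\sum_ix_i)/\rho\big)$ gives the old one. So in the first case, replacing each item price $p$ by $1+\rho p$ earns at least $\rho(1-\eps')(1+\ln H')$. In the second case every small menu earns at most $1+\rho(1+\eps')$, because our upper bound allows negative prices and any tie-breaking. The ratio is $\big(\frac{1-\eps'}{1+\eps'}-o(1)\big)\ln H$ as $H\to\infty$, which suffices for small $\eps'$.

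For (d), use Proposition~\ref{prop:red} with accuracy $\eps'$, $w=2$ and $H=m^a$. An item pricing has at most $m\le q^2$ entries, so the gap is at least $\frac{1-\eps'}{1+\eps'}\ln H$. Also $N\le Hm^5$, so $\ln H\ge\frac a{a+5}\ln N$. Take $a$ large and $\eps'$ small.
\end{proof}

\section{Hardness for Every Representation Language}\label{sec:lang}

The previous construction does not withstand short descriptions. A few bits describe the huge menu that offers the uniform lottery on every set of the form $S_v^\kappa$. We make two changes. The map $\kappa$ is now a random secret, fixed once for the whole distribution. In addition, high-value buyers want a sparse random set of decoy items. A menu that covers too many possibilities for $\kappa$ is then caught by the decoys, and a short description cannot narrow the possibilities down for many labels.

\begin{proof}[Proof of Theorem~\ref{thm:lang}]
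We prove the theorem with $2\eps$ in place of $\eps$, which suffices. We may assume that $c$ is an integer. Since $H$ is constant, so is $L$. Let $R\ge5(L+1)/\eps$ be a constant power of two, and let $w=4R\,(c(L+1)+1)$. Use Fact~\ref{fact:lc}(a) with $\sigma=1/(w^2R^{2w+2})$, and let $I,S,T_0$ be as in Section~\ref{sec:lc}. Write $n=|V|$ and $s=|\Sigma|$. By duplicating labels we may assume that $s>w$.

Let $Z=n^{2s+1}$, and let $q$ be the least power of two that is at least $(Zs)^2$. Both are polynomial in $n$. There are $L+1$ layers, each a copy of $I\times[q]$, so $m=(L+1)nsq\le q^2$. Put
\[
C=(L+1)\,n\,\lceil\log m\rceil\le2(L+1)\,n\log q .
\]
The reduction draws independent, uniformly random maps $\kappa_0,\dots,\kappa_L:I\to[q]$. Let $W$ be a random subset of $I\times[q]$ that contains each item independently with probability $1/n^2$. The set $A_j$ consists of $S^{\kappa_j}$ in layer $j$, and of $T_0^{\kappa_i}\cup W$ in each layer $i<j$, with independent draws of $T_0$ and $W$ for each layer. Let $\D$ be the ladder on these sets. It depends on the maps, and can be sampled efficiently.

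If the formula is satisfiable, take $P$ from Lemma~\ref{lem:lc}(a) and offer $P^{\kappa_j}$ in layer $j$. These are $(L+1)n\le C/\log m$ items. The set $A_j$ always meets them in layer $j$, and meets them in a lower layer with probability at most $L(1/R^2+1/n)\le\eps/2$. By Lemma~\ref{lem:yes}, the revenue from $\D$ is at least $(1-\eps)(1+\ln H)$.

Suppose that the formula is unsatisfiable. Fix an auction and a level $j<L$, write $g=g_{h_{j+1}}$, and condition on $\kappa_0,\dots,\kappa_{j-1}$. Let $A_{<j}$ be the part of $A_j$ below layer $j$. The part of $A_{j+1}$ below layer $j$ has the same distribution. For a subset $Y$ of layer $j$, define
\[
\bar g(Y)=\Ex g(A_{<j}\cup Y)-g(\emptyset)\in[0,1].
\]
This function is monotone and does not depend on $\kappa_j$. For $i=1,\dots,R$ let $f_i$ indicate that $\bar g\ge i/R$, so that $0\le\bar g-\frac1R\sum_if_i\le\frac1R$. Lemma~\ref{lem:secret} below, applied to each $f_i$, shows that except with probability $R\,2^nq^{-wn/(2R)}$ over $\kappa_j$,
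\[
\Ex g(A_j)-g(\emptyset)=\Ex\bar g(S^{\kappa_j})\le\Ex\bar g(T_0^{\kappa_j}\cup W)+\frac5R\le\Ex g(A_{j+1})-g(\emptyset)+\frac5R .
\]
In any fixed language, fewer than $2^{cC+1}\le2q^{2c(L+1)n}$ auctions have complexity at most $cC$. By the choice of $w$, the probability that the inequality fails for one of them at some level is at most $2LR\,2^nq^{-2n}=o(1)$. Otherwise, by Lemma~\ref{lem:no}, each of them earns at most $1+5L/R\le1+\eps$ from $\D$.

Finally, the reduction outputs $C$ and $O(cCH^2/\eps^2)$ independent draws from $\D$. Payments lie in $[0,H]$. By Hoeffding's inequality and a union bound, with probability $0.99$ each of the auctions considered above has revenue on the sample within $\eps$ of its revenue from $\D$.
\end{proof}

\begin{lemma}\label{lem:secret}
Suppose that the formula is unsatisfiable, and let $f$ be any monotone Boolean function on subsets of $I\times[q]$. With probability at least $1-2^nq^{-wn/(2R)}$ over a uniformly random $\kappa:I\to[q]$,
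\[
\Pr_S[f(S^\kappa)=1]\le\Pr_{T_0,W}[f(T_0^\kappa\cup W)=1]+4/R .
\]
\end{lemma}

\begin{proof}
For $v\in V$, let $\F_v$ be the family of all sets $X$ that consist of one copy of each element of $S_v$ and have $f(X)=1$. A set $\tau$ of size at most $w$ is a \emph{kernel} of $v$ if there are $Z$ members $X\supseteq\tau$ of $\F_v$ whose petals $X\setminus\tau$ are pairwise disjoint. Each petal lies in $W$ with probability at least $n^{-2s}$, independently of the others. So every kernel satisfies
\begin{equation}\label{eq:kernel}
\Pr_W[f(\tau\cup W)=0]\le(1-n^{-2s})^Z\le e^{-n}.
\end{equation}

Call $v$ \emph{exceptional} for $\kappa$ if $S_v^\kappa$ belongs to $\F_v$ but contains no kernel of $v$. We bound the probability of this event. Let $\tau$ be a set of size at most $w$ that is not a kernel. The sets $X\setminus\tau$ with $\tau\subseteq X\in\F_v$ are nonempty, because $s>w$, and no $Z$ of them are pairwise disjoint. Hence the union $Y(\tau)$ of a maximal disjoint family of them has at most $Zs$ elements and meets them all.

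Start from $\tau=\emptyset$ and add an element of $Y(\tau)$ to $\tau$, $w+1$ times, abandoning the process if it meets a kernel. At most $(Zs)^{w+1}$ sets of size $w+1$ can be reached in this way, and they do not depend on $\kappa$. If $v$ is exceptional, every step can be taken inside $S_v^\kappa$, so $S_v^\kappa$ contains one of these sets. Thus $v$ is exceptional with probability at most $(Zs/q)^{w+1}\le q^{-w/2}$. These events are independent for different $v$. The probability that at least $n/R$ vertices are exceptional is therefore at most $2^nq^{-wn/(2R)}$.

Fix a map $\kappa$ with fewer exceptional vertices. Let $f'$ be the $w$-DNF on $I$ whose terms are the sets $A$ such that $A^\kappa$ is a kernel of some vertex. The vertex defining $S$ is uniform, because all degrees in $V$ are equal. Using Lemma~\ref{lem:lc}(b) and then \eqref{eq:kernel},
\[
\Pr[f(S^\kappa)=1]\le\Pr[f'(S)=1]+\frac1R\le\Pr[f'(T_0)=1]+\frac3R\le\Pr[f(T_0^\kappa\cup W)=1]+e^{-n}+\frac3R .
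\]
For large $n$ we have $e^{-n}\le1/R$.
\end{proof}

\section{Hardness for Almost Exponential Menus}\label{sec:large}

In Lemma~\ref{lem:lc} a whole term has to fall into $B$ at once, at a cost exponential in $w$. To handle much larger menus we need a pair for which the cost is polynomial in $w$. We get one by making $S$ a product set and covering a term one element at a time.

\subsection{From Hitting Sets to Covering Terms}

\begin{lemma}\label{lem:swap}
Let $S$ contain each element of $I$ independently with probability $p\le1/2$. Let $T_0$ be a random set that misses each fixed set of size at least $s$ with probability at most $\xi$, and let $T$ be the union of $w$ independent copies of $T_0$. Then the pair $S,T$ is $\big(w,\,w(\xi+2ps)\big)$-inseparable.
\end{lemma}

\begin{proof}
Fix a $w$-DNF $f$, and draw $S$ and the copies $T_1,\dots,T_w$ independently. Write $T_{\le i}=T_1\cup\dots\cup T_i$. Let $E_i$ be the event that $f(T_{\le i}\cup Y)=1$ for some $Y\subseteq S$ with $|Y|\le w-i$. Then $E_0$ says that $f(S)=1$, and $E_w$ says that $f(T)=1$. It suffices to prove that $\Pr[E_i\setminus E_{i+1}]\le\xi+2ps$ for each $i<w$.

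Condition on $T_{\le i}$. For $A\subseteq I$ define
\[
P(A)=\big\{e\in I:\ f(T_{\le i}\cup Y\cup\{e\})=1\text{ for some }Y\subseteq A\text{ with }|Y|\le w-i-1\big\}.
\]
This set grows with $A$. Suppose that $E_i$ holds and $E_{i+1}$ fails. Then $T_{i+1}$ misses $P(S)$. The probability that this happens while $|P(S)|\ge s$ is at most $\xi$.

Now suppose also that $|P(S)|<s$. The set $Y$ witnessing $E_i$ is nonempty, since otherwise it would witness $E_{i+1}$. Any $e\in Y$ satisfies
\[
e\in S,\qquad e\in P(S\setminus\{e\}),\qquad|P(S\setminus\{e\})|<s .
\]
For a fixed $e$, the last two conditions are independent of the first. So all three hold with probability $\frac p{1-p}\Pr[e\notin S,\ e\in P(S),\ |P(S)|<s]$. The sum of these probabilities over $e$ is at most $\frac p{1-p}\,s\le2ps$.
\end{proof}

\subsection{The Reduction}

\begin{proposition}\label{prop:dks}
Fix $0<\eps<1$. Let a graph on $n$ vertices be given, together with integers $k\ge2$, $w$ and $t$, where $\log^6n\le w\le n$ and $t\ge w^{12}$. One can efficiently sample from a distribution on valuations for $m=n^3$ items with the following properties. If some $k$ vertices span at least $t$ edges, an item pricing earns at least $(1-\eps)(1+\ln H)$. If every $k$ vertices span at most $t/w^{12}$ edges, every menu with at most $2^{\sqrt w}$ entries earns at most $1+\eps$.
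\end{proposition}

\begin{proof}
Let $I$ be the set of edges. Let $S$ contain each edge independently with probability $p=w/t$. Choose each vertex independently with probability $1/(kw^3)$, and let $T_0$ be the set of edges that touch a chosen vertex. Let $T$ be the union of $w$ independent copies of $T_0$. The distribution is the ladder on the stack of $S,T$. Since $L=O(\log n)$, it uses fewer than $n^3$ items, and we add items that nobody wants.

In the first case let $P$ be the set of edges spanned by the $k$ vertices. Then $S$ misses $P$ with probability at most $e^{-w}$, and $T^*$ meets $P$ with probability at most $(w+1)/w^2$. Apply Lemma~\ref{lem:yes} to the copies of $P$ in all the layers.

In the second case let $s=t/w^4$. A set of at least $s$ edges touches some number $\ell>k$ of vertices. A random $k$-subset of these vertices spans, in expectation, at least $sk^2/(2\ell^2)$ of the edges. Hence $sk^2/(2\ell^2)\le t/w^{12}$, which gives $\ell\ge kw^4/2$. So $T_0$ misses the set with probability at most $e^{-w/2}$. As $2ps=2/w^3$, Lemma~\ref{lem:swap} shows that the pair is $(w,3/w^2)$-inseparable.

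Let $g$ be a utility function of a menu with at most $2^{\sqrt w}$ entries. We sparsify it by sampling, as in \cite{Althofer,LY}. Replace each lottery $x$ by the empirical distribution $\hat x$ of $w$ independent draws from it, where a draw may give no item. This defines a random $w$-sparse function $\hat g$. For a fixed set $A$, Hoeffding's inequality bounds the probability that some entry has $|\hat x(A)-x(A)|>w^{-1/5}$ by $2^{\sqrt w+1}e^{-2w^{3/5}}\le w^{-1/5}$. Thus $\Ex|\hat g(A)-g(A)|\le2w^{-1/5}$. Applying Lemma~\ref{lem:stack} to each outcome of $\hat g$ and averaging,
\[
\Ex g(A_j)\le\Ex g(A_{j+1})+6/w+4w^{-1/5}.
\]
Since $w\ge\log^6n$ and $L=O(\log n)$, Lemma~\ref{lem:no} bounds the revenue by $1+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Suppose that a learner exists for menu size $2^{\sqrt w}$. Run it on the distribution of Proposition~\ref{prop:dks}, with $\eps/4$ in place of $\eps$. With probability $2/3$ its auction earns at least $1+\eps/2$ in the first case, and at most $1+\eps/4$ in the second. Evaluating the circuit on $O(H^2/\eps^2)$ fresh samples tells these apart. If $t<w^{12}$ the two cases are easy to distinguish directly, since in the second the graph has no edges. So a gap of $w^{12}$ in the value of Densest $k$-Subgraph can be decided in randomized polynomial time.

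Manurangsi \cite[Theorem 1]{Manurangsi} shows the following for every $\gamma'\in(0,1)$. Unless 3SAT can be solved in time $2^{n^{1-\delta}}$ for some $\delta>0$, no polynomial-time algorithm distinguishes $n$-vertex graphs with a $k$-clique from those in which every $k$ vertices span at most $\binom k2\,2^{-(\log n)^{1-\gamma'}}$ edges. His proof is a deterministic many-one reduction, so the statement also holds with randomized algorithms on both sides. Take $\gamma'=\gamma/2$, $t=\binom k2$ and $w=\lfloor2^{(\log n)^{1-\gamma'}/12}\rfloor$. With $m=n^3$ we have $2^{\sqrt w}\ge\exp\big(2^{(\log m)^{1-\gamma}}\big)$ for large $n$, which proves the first claim. If a gap of $n^\delta$ is hard for some $\delta\in(0,1)$, take $w=\lfloor n^{\delta/12}\rfloor$ to get the second.
\end{proof}

\end{document}
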